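\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hth}{\hat{\theta}}
\allowdisplaybreaks

\begin{document}

\title{\textbf{Temporal-Difference Learning without Ergodicity:\\ Stability along Every Trajectory}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Temporal-difference (TD) learning with linear function approximation is known to be stable when its data come from an ergodic process. This paper shows that no statistical assumption is needed. If the features take finitely many values, the rewards are bounded, and the stepsizes are nonincreasing and below a threshold that depends only on the discount and trace parameters, then the iterates of unprojected TD($\lambda$) obey one explicit bound along \emph{every} trajectory. The proof uses a Lyapunov function that looks ahead along the trajectory and maximizes over the subspaces spanned by the features. The bound is governed by a determinant of the features, and we show that it is attained up to a constant factor per dimension. In particular, the iterates can be exponentially larger than every TD fixed point. Three consequences follow: i) under realizability, TD($\lambda$) converges almost surely without ergodicity, and it is consistent exactly when the smallest eigenvalue of the stepsize-weighted Gram matrix diverges; ii) online linear SARSA($\lambda$) cannot diverge, whatever rule selects the actions; and iii) linear Q-learning with exact $\varepsilon$-greedy exploration is stable in every environment when $\varepsilon<1-\gamma$, where $\gamma$ is the discount factor.
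\end{abstract}

\section{Introduction}\label{sec:intro}

Temporal-difference (TD) learning \cite{sutton88} moves a prediction toward a reward plus a later prediction. It underlies SARSA \cite{rummery}, Q-learning \cite{watkins}, and much of reinforcement learning (RL) with function approximation \cite{suttonbarto}. Since the target depends on the parameter being learned, errors can feed on themselves, and even a linear approximator can diverge \cite{baird,tvr}. The standard remedy is to perform the updates along the trajectory that the agent actually follows. The standard explanation of this remedy is statistical. The trajectory is an ergodic Markov chain, the updates average out under its stationary distribution, and the averaged dynamics are stable \cite{tvr}. Later work has weakened the mixing requirements and supplied finite-time bounds, while retaining a limiting average \cite{tadic,bhandari,srikant,wlg,durmus,liuchenzhang}.

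In many uses of TD updates there is no such average. A greedy policy can change abruptly at every step, a curriculum can choose where episodes start, and other agents can be learning at the same time. Visit frequencies then need not converge, and some features may go unseen for arbitrarily long periods. The best-known instance is linear SARSA($\lambda$), which can oscillate forever \cite{gordon96} and whose behavior Sutton listed among the open theoretical questions of RL \cite{sutton99}. The guarantees for it that we know of freeze the policy during episodes, restrict how the policy depends on the parameter, or project the iterates onto a ball \cite{gordon00,melo,zou,zhangsarsa}. The underlying question is the following. \emph{Can linear TD($\lambda$) diverge along a trajectory that has no statistical regularity at all?}

We prove that it cannot, provided that the features take finitely many values and the stepsizes are nonincreasing and not too large. The first proviso covers every finite model, as well as tile coding on continuous spaces. Divergence is possible if either finiteness or monotonicity is dropped. Our bound holds i) for the original update with accumulating traces and any $\lambda\in[0,1]$; ii) for constant and for decaying stepsizes, from the first iteration; and iii) for every data sequence, including one chosen by an adversary who sees the iterates. We complement it with a lower bound of the same form, and with a description of the limiting behavior that yields a necessary and sufficient condition for consistency.

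Section~\ref{sec:setup} states the recursion and the assumptions. Section~\ref{sec:main} constructs the Lyapunov function and gives the upper and lower bounds. Section~\ref{sec:rl} applies them to policy evaluation, SARSA, and Q-learning. Section~\ref{sec:past} discusses earlier work and Section~\ref{sec:conc} concludes. The proofs of the general results are in the Appendix.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathrm{eig}_{\min}$ for the smallest eigenvalue. The orthogonal projections onto a subspace $W$ and onto its orthogonal complement are $\Pi_W$ and $\Pi_W^\perp$. Empty products and $0^0$ equal $1$.

\section{Background and problem set-up}\label{sec:setup}

A \emph{trajectory} is any sequence of features $\phi_t\in\R^d$, discounts $\gamma_t$, and rewards $r_t$, for $t=0,1,2,\ldots$ Given $\lambda\in[0,1]$, stepsizes $\alpha_t$, and $\theta_0\in\R^d$, linear TD($\lambda$) is the recursion
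\begin{subequations}\label{eq:td}
\begin{align}
z_t&=\lambda\gamma_t z_{t-1}+\phi_t,\\
\delta_t&=r_t+\gamma_{t+1}\phi_{t+1}^\top\theta_t-\phi_t^\top\theta_t,\\
\theta_{t+1}&=\theta_t+\alpha_t\delta_t z_t.\label{eq:update}
\end{align}
\end{subequations}
We call $\{\theta_t\}$ a \emph{run}. In a continuing task $\gamma_t$ is constant. In an episodic task one sets $\gamma_t=0$ at the first step of each episode. The only structure built into \eqref{eq:td} is that the feature $\phi_{t+1}$ in the target of one step is the current feature of the next step.

\begin{assumption}\label{as:data}
There are a finite subset $\X$ of the closed unit ball of $\R^d$ and constants $\gamma\in[0,1)$ and $R\ge0$ such that $\phi_t\in\X$, $\gamma_t\in[0,\gamma]$, and $|r_t|\le R$ for all $t$.
\end{assumption}

Three constants will be used throughout:
\begin{equation}\label{eq:consts}
\beta:=\gamma\lambda,\qquad H:=\frac{1}{1-\beta},\qquad \kappa:=(1-\gamma)H\in(0,1].
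\end{equation}
Note that $1-\kappa=\gamma(1-\lambda)H$ is the usual contraction factor of TD($\lambda$).

\begin{assumption}\label{as:step}
The stepsizes satisfy $\bar\alpha\ge\alpha_0\ge\alpha_1\ge\cdots\ge0$, where $\bar\alpha:=(1-\gamma)(1-\beta)^2/100$.
\end{assumption}

\begin{remark}\label{rem:restart}
The trace is normally started at $z_{-1}=0$. We allow any $z_{-1}$ with $\|z_{-1}\|\le H$, which gives $\|z_t\|\le H$ for all $t$. Every result below can therefore be applied from any starting time. In particular, nonincreasing stepsizes that tend to zero meet Assumption~\ref{as:step} after finitely many steps.
\end{remark}

\begin{remark}
The assumptions involve no probability space. A statement proved under them holds for each realization of a random trajectory, however that trajectory depends on the iterates. The features need not be linearly independent, and $\bar\alpha$ depends neither on them nor on $d$.
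\end{remark}

The geometry of the features enters through volumes. Let $\mathcal W$ be the finite family of subspaces spanned by subsets of $\X$, including $\{0\}$. Put $\nu(\{0\}):=1$, and for every other $W\in\mathcal W$ put
\begin{equation}
\nu(W):=\min\Big\{\sqrt{\det(\Psi^\top\Psi)}:\ \text{the columns of $\Psi$ lie in $\X$ and form a basis of $W$}\Big\}.
\end{equation}
Appending a vector to a basis multiplies the volume by the distance of that vector from the span. Hence $0<\nu(W)\le1$, and
\begin{equation}\label{eq:vol}
\nu(W+\R\phi)\le \|\Pi_W^\perp\phi\|\,\nu(W)\qquad\text{for all }W\in\mathcal W,\ \phi\in\X\setminus W.
\end{equation}
Our bounds are stated in terms of
\begin{equation}\label{eq:Gamma}
\nu:=\min_{W\in\mathcal W}\nu(W),\qquad \Gamma:=\frac{2H}{\nu}\Big(\frac{15}{\kappa}\Big)^{d}.
\end{equation}

\section{Pathwise bounds on the iterates}\label{sec:main}

Three obstacles stand in the way of a uniform bound. The update directions $z_t$ can range over an infinite set, even though $\X$ is finite. A single update can be expansive, even without rewards. Finally, no window of fixed length is guaranteed to contract the iterate, while rewards are injected at every step. We address these in turn.

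The first obstacle is removed by adding to $\theta_t$ all the future updates that the existing trace will cause. Suppose for now that the run is bounded, so that the following series converge. With $\beta_{t,k}:=\prod_{i=t+1}^{k}(\lambda\gamma_i)\le\beta^{k-t}$, define
\begin{equation}\label{eq:ahead}
g_t:=\sum_{k\ge t}\beta_{t,k}\alpha_k\delta_k,\qquad
G_t:=\sum_{k\ge t}\beta_{t,k}\delta_k,\qquad
\hth_t:=\theta_t+\lambda\gamma_t g_t z_{t-1}.
\end{equation}
We measure the upcoming predictions of a vector $v$ by the seminorm
\begin{equation}\label{eq:N}
N_t(v):=\Big((1-\beta)\sum_{j\ge0}\beta^j(\phi_{t+j}^\top v)^2\Big)^{1/2}\le\|v\|.
\end{equation}
For $\rho\ge0$, call a pair $(v,G)\in\R^d\times\R$ \emph{$\rho$-admissible at time $t$} if
\begin{equation}\label{eq:adm}
|G+\phi_t^\top v|\le\frac{25}{24}\rho+\frac{\kappa}{24}|\phi_t^\top v|+\Big(1-\frac{11\kappa}{12}\Big)N_{t+1}(v).
\end{equation}
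The next result, proved in Appendix~\ref{pf:ahead}, says that the look-ahead iterate $\hth_t$ moves exactly along the current feature, by an amount that is admissible up to a summable error.

\begin{proposition}\label{prop:ahead}
Let Assumptions~\ref{as:data} and~\ref{as:step} hold, and suppose that the run is bounded. Put $\Delta:=\sup_t|\delta_t|$ and $\eta_t:=g_t-\alpha_tG_t$. Then
\begin{equation}\label{eq:aheadprops}
\hth_{t+1}=\hth_t+g_t\phi_t,\qquad
\|\hth_t-\theta_t\|\le H|g_t|\le\frac{\Delta}{100},\qquad
\sum_{t\ge0}|\eta_t|\le\frac{\Delta}{100}.
\end{equation}
Moreover, $(\hth_{t+1},G_t)$ is $\rho$-admissible at time $t$ for every $\rho\ge H\sup_{k\ge t}|r_k|$.
\end{proposition}

For the second obstacle, observe that an update expands the iterate by bootstrapping from a large later prediction, and that this prediction is itself corrected soon afterwards. We credit the correction in advance through the quadratic form
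\begin{equation}\label{eq:Q}
Q_{t,a}(v):=\|v\|^2-aH\,N_t(v)^2,\qquad a\in[0,\bar\alpha].
\end{equation}
For the third obstacle, we evaluate this form modulo each subspace in $\mathcal W$, add an offset that grows quickly with the subspace, and take the maximum:
\begin{equation}\label{eq:V}
V_{t,a}(v):=\max_{W\in\mathcal W}\sqrt{Q_{t,a}(\Pi_W^\perp v)+B_W^2},\qquad
B_W:=\frac{HR}{\nu(W)}\Big(\frac{15}{\kappa}\Big)^{\dim W}.
\end{equation}

\begin{theorem}\label{th:lyap}
Let Assumption~\ref{as:data} hold, and let $t\ge0$ and $0\le a'\le a\le\bar\alpha$. The function $V_{t,a}$ is $1$-Lipschitz, and for all $v\in\R^d$,
\begin{align}
0.99\,\|v\|\le V_{t,a}(v)&\le\|v\|+\Gamma R/2,\label{eq:sandwich}\\
V_{t,a'}(v)&\le V_{t,a}(v)+(a-a')H\|v\|.\label{eq:stepchange}
\end{align}
If $(v,G)$ is $HR$-admissible at time $t$, then
\begin{equation}\label{eq:drift}
V_{t+1,a}(v)\le V_{t,a}(v-aG\phi_t).
\end{equation}
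\end{theorem}

The proof is in Appendix~\ref{pf:lyap}. The point of \eqref{eq:drift} is that it has no additive term, although rewards are present. To see why, let $W$ attain the maximum on the left. If $\phi_t\in W$, the update is invisible modulo $W$. Otherwise, comparing $W$ with $\{0\}$ shows that $\Pi_Wv$ acts like an extra reward of size about $B_W$. Comparing $W$ with $W+\R\phi_t$ shows that the predictions of $\Pi_W^\perp v$ are much larger than $B_W$. Their contraction then outweighs both the true and the extra reward.

Summing \eqref{eq:drift} along the trajectory gives our main result. The proof, in Appendix~\ref{pf:main}, also removes the provisional assumption that the run is bounded.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:data} and~\ref{as:step}, every run of \eqref{eq:td} satisfies
\begin{equation}\label{eq:main}
\sup_{t\ge0}\|\theta_t\|\le2\|\theta_0\|+\Gamma R .
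\end{equation}
\end{theorem}

\begin{remark}
The right side of \eqref{eq:main} does not depend on the trajectory or on the stepsizes, and it depends on $\X$ only through $d$ and $\nu$. In tile coding with $\ell$ tilings, each normalized feature is $\ell^{-1/2}$ times a $0/1$ vector. A nonzero Gram determinant of integer vectors is at least $1$, so $\nu\ge\ell^{-d/2}$ and $\Gamma\le2H(15\sqrt{\ell}/\kappa)^d$, however the tiles are placed.
\end{remark}

We next describe the long-run behavior. Call $\phi\in\X$ \emph{persistent} if $\sum_t\alpha_t\one\{\phi_t=\phi\}=\infty$, and let $U$ be the span of the persistent features. Since $\X$ is finite,
\begin{equation}\label{eq:gram}
U=\R^d\quad\Longleftrightarrow\quad \lim_{T\to\infty}\mathrm{eig}_{\min}\Big(\sum_{t<T}\alpha_t\phi_t\phi_t^\top\Big)=\infty .
\end{equation}
Nothing is required of the relative frequencies of the persistent features or of the gaps between their visits.

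\begin{theorem}\label{th:limit}
Under Assumptions~\ref{as:data} and~\ref{as:step}, the sequence $\Pi_U^\perp\theta_t$ converges, and
\begin{equation}\label{eq:limit}
\limsup_{t\to\infty}\|\Pi_U\theta_t\|\le\Gamma\limsup_{t\to\infty}|r_t|.
\end{equation}
If $U\ne\R^d$ and all rewards are zero, then the limit of the run is nonzero for some $\theta_0$.
\end{theorem}

The proof is in Appendix~\ref{pf:limit}. The constant $\Gamma$ is exponential in $d$ and involves a determinant, whereas the size of a TD fixed point is usually bounded through a smallest singular value. The next theorem shows that this difference is real.

\begin{theorem}\label{th:lower}
Fix $\gamma\in[0,1)$, $\lambda\in[0,1]$, $R>0$, $\sigma\in(0,1]$, and $d=2m+1$. There is a set $\X$ of $d$ linearly independent vectors in the unit ball, with $\nu=(\sigma/4)^m$, that has the following properties.
\begin{enumerate}
\item[i)] For every stationary process of features and rewards that obeys Assumption~\ref{as:data} with $\gamma_t\equiv\gamma$ and gives each feature positive probability, every TD($\lambda$) fixed point has norm at most $6\sqrt d\,R/(\sigma(1-\gamma))$.
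\item[ii)] For every $\theta_0$ and all stepsizes that obey Assumption~\ref{as:step} with $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, some trajectory that obeys Assumption~\ref{as:data} with $\gamma_t\equiv\gamma$ has
\begin{equation}\label{eq:lower}
\limsup_{t\to\infty}\|\theta_t\|\ge\Big(\frac2\sigma\Big)^{m}\frac{R}{1-\gamma}=\frac{2^{-m}}{\nu}\cdot\frac{R}{1-\gamma}.
\end{equation}
\end{enumerate}
\end{theorem}

Thus $\Gamma$ is optimal, as a function of $\nu$ and $d$, up to a factor $C^d$ with $C$ depending only on $\kappa$. Already for $\sigma=1$, the fixed points have norm $O(\sqrt d)$ while the iterates repeatedly reach norm of order $2^{d/2}$. We close the section by showing that the two structural hypotheses are needed. Both this result and Theorem~\ref{th:lower} are proved in Appendix~\ref{pf:lower}.

\begin{proposition}\label{prop:needed}
A run can be unbounded if either i) $\X$ is the unit circle of $\R^2$, or ii) the stepsizes lie in $(0,\bar\alpha]$ but are not monotone. This is so even when all other hypotheses hold, $\sum_t\alpha_t=\infty$, and $\sum_t\alpha_t^2<\infty$.
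\end{proposition}

\section{Applications to reinforcement learning}\label{sec:rl}

\subsection{Background and set-up}

At time $t$ an agent observes a state $S_t$, takes an action $A_t$ from a finite set, and receives a reward $r_t$ with $|r_t|\le R$. The state space is arbitrary. The law of $(r_t,S_{t+1})$ may depend on $t$ and on the whole history, so the model includes partially observed, nonstationary, and multi-agent environments. Values are approximated by $\phi(s)^\top\theta$ and action values by $\phi(s,a)^\top\theta$, where the feature map takes values in a finite subset $\X$ of the unit ball. In this section $\theta_0$ and the stepsizes are deterministic, and $z_{-1}=0$.

\subsection{Policy evaluation without ergodicity}

Let $\phi_t=\phi(S_t)$, and let $\mathcal F_t$ be the history up to the observation of $S_t$ and $\gamma_t$. The Bellman residual of a fixed vector $\theta^*$ is
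\[
b_t:=\E\big[r_t+\gamma_{t+1}\phi_{t+1}^\top\theta^*-\phi_t^\top\theta^*\,\big|\,\mathcal F_t\big].
\]
For example, take a fixed policy in a Markov decision process, and let the initial state of each episode be chosen by any history-dependent rule. If $\phi(\cdot)^\top\theta^*$ is uniformly within $e$ of the value function, then $|b_t|\le(1+\gamma)e$.

\begin{corollary}\label{cor:eval}
Let Assumptions~\ref{as:data} and~\ref{as:step} hold with $\sum_t\alpha_t^2<\infty$. Almost surely, $\Pi_U^\perp\theta_t$ converges and
\[
\limsup_{t\to\infty}\|\Pi_U(\theta_t-\theta^*)\|\le\Gamma\limsup_{t\to\infty}|b_t|.
\]
In the realizable case $b_t\equiv0$, the following also hold almost surely. The iterates converge, and $\phi^\top\theta_t\to\phi^\top\theta^*$ for every persistent $\phi$. The runs on the realized trajectory converge to $\theta^*$ from all initial points if and only if $\mathrm{eig}_{\min}(\sum_{t<T}\alpha_t\phi_t\phi_t^\top)\to\infty$.
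\end{corollary}

\begin{proof}
Put $c_t:=\gamma_{t+1}\phi_{t+1}-\phi_t$ and $w_t:=r_t+c_t^\top\theta^*-b_t$. The $w_t$ are bounded martingale differences and $z_t$ is bounded and $\mathcal F_t$-measurable. Hence $\sum_k\alpha_kw_kz_k$ converges almost surely. Fix a trajectory on which it does, so that $\xi_t:=\sum_{k\ge t}\alpha_kw_kz_k\to0$. For any initial point, $\tilde\theta_t:=\theta_t-\theta^*+\xi_t$ satisfies
\[
\tilde\theta_{t+1}=\tilde\theta_t+\alpha_t\big(b_t-c_t^\top\xi_t+c_t^\top\tilde\theta_t\big)z_t .
\]
This is a run of \eqref{eq:td} with the bounded rewards $b_t-c_t^\top\xi_t$. Theorem~\ref{th:limit} and \eqref{eq:gram} give every claim except necessity. For necessity, note that the difference of two runs is a run with zero rewards, and use the last statement of Theorem~\ref{th:limit}.
\end{proof}

\subsection{SARSA with linear function approximation}

SARSA($\lambda$) selects $A_{t+1}$ after observing $S_{t+1}$, performs \eqref{eq:td} with $\phi_t=\phi(S_t,A_t)$, and then executes $A_{t+1}$. Each realization is a trajectory that obeys Assumption~\ref{as:data}, so Theorem~\ref{th:main} applies directly.

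\begin{corollary}\label{cor:sarsa}
Under Assumption~\ref{as:step}, linear SARSA($\lambda$) satisfies $\|\theta_t\|\le2\|\theta_0\|+\Gamma R$ for all $t$ and on every realization, in every environment and under every action-selection rule.
\end{corollary}

This covers greedy, $\varepsilon$-greedy, and softmax policies at any temperature, recomputed after every update, with constant or decaying stepsizes.

\subsection{Q-learning with linear function approximation}

With $\phi_t=\phi(S_t,A_t)$, the Q-learning update is
\begin{equation}\label{eq:q}
\theta_{t+1}=\theta_t+\alpha_t\Big(r_t+\gamma\max_a\phi(S_{t+1},a)^\top\theta_t-\phi_t^\top\theta_t\Big)\phi_t .
\end{equation}
Its target may involve an action that is not executed, so it is not an instance of \eqref{eq:td}. We treat it as a perturbed instance, using the following lemma from Appendix~\ref{pf:perturb}.

\begin{lemma}\label{le:perturb}
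Let a random trajectory obey Assumption~\ref{as:data}, let the stepsizes be deterministic and obey Assumption~\ref{as:step} with $\sum_t\alpha_t^2<\infty$, and let $\theta_0$ be bounded. Replace \eqref{eq:update} by $\theta_{t+1}=\theta_t+\alpha_t\delta_tz_t+\alpha_tw_t+w_t'$. Suppose that $\{w_t\}$ is a martingale difference sequence and that, for a constant $C$,
\[
\|w_t\|\le C(1+\|\theta_t\|),\qquad\|w_t'\|\le C\alpha_t^2(1+\|\theta_t\|).
\]
Then $\E[\sup_t\|\theta_t\|^2]<\infty$.
\end{lemma}

Let $A_t^*$ be a maximizer of $\phi(S_t,\cdot)^\top\theta_t$, designated before $A_t$ is drawn. Let $\mathcal G_t$ be the history just before $A_t$ is drawn, and put $p_t:=\Pr(A_t=A_t^*\mid\mathcal G_t)$. The $\varepsilon$-greedy policy has $p_t\ge1-\varepsilon$.

\begin{corollary}\label{cor:q}
Suppose that $p_t\ge1-\varepsilon$ for all $t$, where $0\le\varepsilon<1-\gamma$. If the stepsizes are nonnegative, nonincreasing, and square summable, then the iterates of \eqref{eq:q} satisfy $\E[\sup_t\|\theta_t\|^2]<\infty$.
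\end{corollary}

\begin{proof}
We apply Lemma~\ref{le:perturb} with $\lambda=0$.

\smallskip
\noindent\emph{\textbf{Verifying Assumption~\ref{as:data}.}} Define the discounts $\gamma_t:=\gamma\one\{A_t=A_t^*\}/p_t$. They are at most $\gamma':=\gamma/(1-\varepsilon)<1$, so the assumption holds with $\gamma'$ in place of $\gamma$.

\smallskip
\noindent\emph{\textbf{Verifying Assumption~\ref{as:step}.}} From some deterministic time on, $\alpha_t\le(1-\gamma')/100$. The iterate at that time is bounded by a constant, and we start there.

\smallskip
\noindent\emph{\textbf{Verifying the noise conditions.}} Put $\phi_t^*:=\phi(S_t,A_t^*)$. Then \eqref{eq:q} has the required form with
\[
w_t=\phi_t\big(\gamma\phi_{t+1}^*-\gamma_{t+1}\phi_{t+1}\big)^\top\theta_t,\qquad
w_t'=\alpha_t\gamma\Big(\max_a\phi(S_{t+1},a)^\top\theta_t-(\phi_{t+1}^{*})^\top\theta_t\Big)\phi_t .
\]
The vector $w_t$ is $\mathcal G_{t+2}$-measurable, has mean zero given $\mathcal G_{t+1}$, and has norm at most $2\|\theta_t\|$. Since $A_{t+1}^*$ is greedy for $\theta_{t+1}$, the bracket in $w_t'$ lies between $0$ and $2\|\theta_{t+1}-\theta_t\|\le2\alpha_t(R+2\|\theta_t\|)$.
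\end{proof}

\section{Comparison to past work}\label{sec:past}

Tsitsiklis and Van Roy \cite{tvr} proved that linear TD($\lambda$) converges on an ergodic Markov chain. General state spaces and weaker ergodic conditions are treated in \cite{tadic,durmus,liuchenzhang}, finite-time bounds in \cite{bhandari,srikant}, and linearly dependent features in \cite{wangzhang,xie}. Wang, Li, and Giannakis \cite{wlg} require only that window averages of the expected update converge. They use a Lyapunov function that depends on future updates, a technique that we also use in \eqref{eq:ahead}--\eqref{eq:V}. All of these results rest on a limiting mean update. When one exists they say more than Theorem~\ref{th:main}, since they identify a limit or a rate without realizability. They do not cover trajectories without one.

For control, Gordon \cite{gordon00} showed that linear SARSA($0$) converges to a bounded region in episodic Markov decision processes when the policy is held fixed within each episode. This is the closest earlier stability result. Convergence for policies with a small Lipschitz constant is proved in \cite{melo,zou}, and convergence to a region for Lipschitz policies and projected iterates in \cite{zhangsarsa}. For discounted problems, Corollary~\ref{cor:sarsa} gives boundedness with none of these restrictions, and it allows traces and constant stepsizes. Meyn \cite{meyn} and Liu, Xie, and Zhang \cite{liuxiezhang} proved that linear Q-learning is stable under ergodicity conditions, for a smoothed version of $\varepsilon$-greedy exploration. Corollary~\ref{cor:q} needs neither ergodicity nor smoothing.

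Schapire and Warmuth \cite{sw} analyzed a variant of TD($\lambda$) on arbitrary sequences, and the positivity of the summed TD update along a sequence is central to their work. They bound the cumulative prediction loss. Their potential controls $\|\theta_t\|^2$ only through the cumulative loss of a comparator, which in general grows linearly with time.

When $\gamma=0$, \eqref{eq:td} is the least-mean-squares recursion, and each step is a relaxed projection onto a hyperplane. Arbitrary sequences of projections onto finitely many hyperplanes or affine subspaces are known to be bounded \cite{adw,bgp,meshulam}, also with relaxation \cite{bauschketung}, and the perceptron cycling theorem \cite{blocklevin} is of the same kind. The idea of working through the subspaces spanned by the data, one dimension at a time, comes from this literature, and our offsets $B_W$ are a form of it. The limit-point argument in Appendix~\ref{pf:limit} is likewise related to those used for products of paracontractions \cite{ekn}. The results on projections and paracontractions rely on each step being nonexpansive, which fails for TD updates. To our knowledge, Theorem~\ref{th:main} is the first time-uniform bound for linear TD($\lambda$) with general finite-valued features that holds along every trajectory.

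\section{Conclusions}\label{sec:conc}

The stability of on-trajectory linear TD learning does not depend on ergodicity. With finitely many feature vectors and small nonincreasing stepsizes, the iterates obey one bound along all trajectories, and that bound is optimal up to a constant factor per dimension. It yields an exact condition for consistent policy evaluation, and it rules out divergence of SARSA($\lambda$) and of nearly greedy Q-learning. For these two control methods it does not imply convergence or a good policy. We do not claim that the dependence of $\Gamma$ on $\kappa$, the threshold $\bar\alpha$, or the range $\varepsilon<1-\gamma$ is sharp. Determining them, and finding the feature classes for which the worst-case radius is polynomial in $d$, are natural next steps.

\begin{thebibliography}{99}\small

\bibitem{sutton88} R.~S. Sutton, ``Learning to predict by the methods of temporal differences,'' \emph{Machine Learning}, vol.~3, 1988.

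\bibitem{rummery} G.~A. Rummery and M.~Niranjan, ``On-line Q-learning using connectionist systems,'' Tech. Rep., Cambridge University Engineering Department, 1994.

\bibitem{watkins} C.~J. C.~H. Watkins, ``Learning from delayed rewards,'' Ph.D. thesis, University of Cambridge, 1989.

\bibitem{suttonbarto} R.~S. Sutton and A.~G. Barto, \emph{Reinforcement Learning: An Introduction}, 2nd ed. MIT Press, 2018.

\bibitem{baird} L.~Baird, ``Residual algorithms: Reinforcement learning with function approximation,'' in \emph{Proc. ICML}, 1995.

\bibitem{tvr} J.~N. Tsitsiklis and B.~Van Roy, ``An analysis of temporal-difference learning with function approximation,'' \emph{IEEE Trans. Autom. Control}, vol.~42, 1997.

\bibitem{tadic} V.~Tadi\'c, ``On the convergence of temporal-difference learning with linear function approximation,'' \emph{Machine Learning}, vol.~42, 2001.

\bibitem{bhandari} J.~Bhandari, D.~Russo, and R.~Singal, ``A finite time analysis of temporal difference learning with linear function approximation,'' in \emph{Proc. COLT}, 2018.

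\bibitem{srikant} R.~Srikant and L.~Ying, ``Finite-time error bounds for linear stochastic approximation and TD learning,'' in \emph{Proc. COLT}, 2019.

\bibitem{wlg} G.~Wang, B.~Li, and G.~B. Giannakis, ``A multistep Lyapunov approach for finite-time analysis of biased stochastic approximation,'' arXiv preprint, 2019.

\bibitem{durmus} A.~Durmus, E.~Moulines, A.~Naumov, S.~Samsonov, and H.-T. Wai, ``On the stability of random matrix product with Markovian noise: Application to linear stochastic approximation and TD learning,'' arXiv:2102.00185, 2021.

\bibitem{liuchenzhang} S.~D. Liu, S.~Chen, and S.~Zhang, ``The ODE method for stochastic approximation and reinforcement learning with Markovian noise,'' \emph{J. Mach. Learn. Res.}, vol.~26, 2025.

\bibitem{gordon96} G.~J. Gordon, ``Chattering in SARSA($\lambda$),'' CMU Learning Lab internal report, 1996.

\bibitem{sutton99} R.~S. Sutton, ``Open theoretical questions in reinforcement learning,'' in \emph{Proc. EuroCOLT}, 1999.

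\bibitem{gordon00} G.~J. Gordon, ``Reinforcement learning with function approximation converges to a region,'' in \emph{Proc. NIPS}, 2000.

\bibitem{melo} F.~S. Melo, S.~P. Meyn, and M.~I. Ribeiro, ``An analysis of reinforcement learning with function approximation,'' in \emph{Proc. ICML}, 2008.

\bibitem{zou} S.~Zou, T.~Xu, and Y.~Liang, ``Finite-sample analysis for SARSA with linear function approximation,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{zhangsarsa} S.~Zhang, R.~Tachet des Combes, and R.~Laroche, ``On the convergence of SARSA with linear function approximation,'' in \emph{Proc. ICML}, 2023.

\bibitem{wangzhang} J.~Wang and S.~Zhang, ``Almost sure convergence of linear temporal difference learning with arbitrary features,'' arXiv:2409.12135, 2024.

\bibitem{xie} Z.~Xie, X.~Liu, R.~Chandra, and S.~Zhang, ``Finite sample analysis of linear temporal difference learning with arbitrary features,'' arXiv:2505.21391, 2025.

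\bibitem{meyn} S.~Meyn, ``The projected Bellman equation in reinforcement learning,'' \emph{IEEE Trans. Autom. Control}, vol.~69, 2024.

\bibitem{liuxiezhang} X.~Liu, Z.~Xie, and S.~Zhang, ``Linear Q-learning does not diverge in $L^2$: Convergence rates to a bounded set,'' in \emph{Proc. ICML}, 2025.

\bibitem{sw} R.~E. Schapire and M.~K. Warmuth, ``On the worst-case analysis of temporal-difference learning algorithms,'' \emph{Machine Learning}, vol.~22, 1996.

\bibitem{adw} R.~Aharoni, P.~Duchet, and B.~Wajnryb, ``Successive projections on hyperplanes,'' \emph{J. Math. Anal. Appl.}, vol.~103, 1984.

\bibitem{bgp} I.~B\'ar\'any, J.~E. Goodman, and R.~Pollack, ``Do projections go to infinity?'' in \emph{Applied Geometry and Discrete Mathematics}, DIMACS Series, vol.~4, 1991.

\bibitem{meshulam} R.~Meshulam, ``On products of contractions,'' \emph{Discrete Math.}, vol.~154, 1996.

\bibitem{bauschketung} H.~H. Bauschke and T.~T. Tung, ``On a result by Meshulam,'' arXiv preprint, 2025.

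\bibitem{blocklevin} H.~D. Block and S.~A. Levin, ``On the boundedness of an iterative procedure for solving a system of linear inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol.~26, 1970.

\bibitem{ekn} L.~Elsner, I.~Koltracht, and M.~Neumann, ``Convergence of sequential and asynchronous nonlinear paracontractions,'' \emph{Numer. Math.}, vol.~62, 1992.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:ahead}}\label{pf:ahead}

We use repeatedly that $\|z_t\|\le H$ and $\alpha_0H^2\le(1-\gamma)/100$.

By \eqref{eq:ahead}, $g_t=\alpha_t\delta_t+\lambda\gamma_{t+1}g_{t+1}$. Therefore
\begin{equation}\label{eq:hatnext}
\hth_{t+1}=\theta_t+\alpha_t\delta_tz_t+\lambda\gamma_{t+1}g_{t+1}z_t=\theta_t+g_tz_t=\hth_t+g_t\phi_t .
\end{equation}
The second claim in \eqref{eq:aheadprops} follows from $|g_t|\le\alpha_0H\Delta$. For the third, monotonicity gives $|\eta_t|\le\Delta\sum_{j\ge0}\beta^j(\alpha_t-\alpha_{t+j})$ and $\sum_t(\alpha_t-\alpha_{t+j})\le j\alpha_0$. Hence
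\[
\sum_t|\eta_t|\le\alpha_0\Delta\sum_{j\ge0}j\beta^j\le\alpha_0H^2\Delta\le\frac{\Delta}{100}.
\]

To prove admissibility, fix $t$ and write $v:=\hth_{t+1}$ and $u_k:=\phi_k^\top v$. Let $\bar\delta_k:=r_k+\gamma_{k+1}u_{k+1}-u_k$ be the TD error with the parameter frozen at $v$. The weights $(1-\beta)\beta^j$ sum to one, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:jensen}
\sum_{k\ge t}\beta^{k-t}|u_{k+1}|\le HN_{t+1}(v).
\end{equation}
Since $\beta_{t,k+1}=\lambda\gamma_{k+1}\beta_{t,k}$, collecting terms yields
\[
\sum_{k\ge t}\beta_{t,k}\bar\delta_k+u_t=\sum_{k\ge t}\beta_{t,k}r_k+(1-\lambda)\sum_{k\ge t}\beta_{t,k}\gamma_{k+1}u_{k+1}.
\]
By \eqref{eq:jensen} and $\gamma(1-\lambda)H=1-\kappa$,
\begin{equation}\label{eq:frozen}
\Big|\sum_{k\ge t}\beta_{t,k}\bar\delta_k+u_t\Big|\le\rho+(1-\kappa)N_{t+1}(v).
\end{equation}

It remains to bound the effect of freezing. Consider the finite quantities
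\[
D:=\sum_{k\ge t}\beta^{k-t}|\delta_k|,\qquad
\bar D:=\sum_{k\ge t}\beta^{k-t}|\bar\delta_k|,\qquad
E:=\sum_{k\ge t}\beta^{k-t}|\delta_k-\bar\delta_k|.
\]
By \eqref{eq:hatnext}, $\theta_k-v=\sum_{i=t}^{k-1}\alpha_i\delta_iz_i-g_tz_t$ for $k\ge t$, and $|g_t|\le\alpha_0D$. Thus
\[
|\delta_k-\bar\delta_k|\le2\|\theta_k-v\|\le2\alpha_0H\Big(\sum_{i=t}^{k-1}|\delta_i|+D\Big).
\]
Multiplying by $\beta^{k-t}$ and summing over $k\ge t$, we obtain
\[
E\le2\alpha_0H(\beta HD+HD)\le\frac{1-\gamma}{25}D\le\frac{1-\gamma}{25}(\bar D+E),
\]
so that $E\le(1-\gamma)\bar D/24$. By \eqref{eq:jensen},
\[
\bar D\le\rho+|u_t|+(\beta+\gamma)\sum_{k\ge t}\beta^{k-t}|u_{k+1}|\le\rho+|u_t|+2HN_{t+1}(v).
\]
Using $1-\gamma\le(1-\gamma)H=\kappa\le1$, we conclude that
\begin{equation}\label{eq:Ebound}
E\le\frac{\rho}{24}+\frac{\kappa}{24}|u_t|+\frac{\kappa}{12}N_{t+1}(v).
\end{equation}
Finally, $G_t$ differs from $\sum_{k\ge t}\beta_{t,k}\bar\delta_k$ by at most $E$. Adding \eqref{eq:frozen} and \eqref{eq:Ebound} gives \eqref{eq:adm}. \qed

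\section{Proof of Theorem~\ref{th:lyap}}\label{pf:lyap}

Put $c:=aH$. Then $c\le\kappa/100\le0.01$, and \eqref{eq:N} gives
\begin{equation}\label{eq:Qsand}
0.99\|v\|^2\le Q_{t,a}(v)\le\|v\|^2 .
\end{equation}
So $v\mapsto Q_{t,a}(\Pi_W^\perp v)^{1/2}$ is a seminorm dominated by $\|v\|$. Each term in the maximum \eqref{eq:V} is therefore $1$-Lipschitz, and so is $V_{t,a}$. The lower bound in \eqref{eq:sandwich} follows by taking $W=\{0\}$. The upper bound follows from
\begin{equation}\label{eq:Brange}
HR\le B_W\le\Gamma R/2\qquad\text{for all }W\in\mathcal W.
\end{equation}
For \eqref{eq:stepchange}, fix $W$ and let $q:=\Pi_W^\perp v$. If $q=0$, the corresponding term does not depend on $a$. Otherwise, replacing $a$ by $a'$ increases $x:=Q_{t,a}(q)+B_W^2\ge0.99\|q\|^2$ by some $y\le(a-a')H\|q\|^2$, and $\sqrt{x+y}-\sqrt x\le y/(2\sqrt x)\le(a-a')H\|v\|$.

The drift inequality rests on the following estimate for a single subspace.

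\begin{lemma}\label{le:quot}
Let $(v,G)$ be $\rho$-admissible at time $t$, let $a\in[0,\bar\alpha]$, and let $W$ be a subspace. Put
\[
p:=\Pi_Wv,\quad q:=\Pi_W^\perp v,\quad\psi:=\Pi_W^\perp\phi_t,\quad u:=\phi_t^\top q,\quad n:=N_{t+1}(q),\quad s:=\sqrt{u^2+n^2},
\]
and $J:=Q_{t+1,a}(q)-Q_{t,a}(q-aG\psi)$. Then $|G|\le2(s+\rho+\|p\|)$ and
\begin{equation}\label{eq:quot}
J\le as\Big(-\frac34\kappa s+3\rho+5\|p\|\Big).
\end{equation}
If $\phi_t\in W$, then also $J\le0$.
\end{lemma}

\begin{proof}
By \eqref{eq:N}, $N_t(q)^2=(1-\beta)u^2+\beta n^2$. Hence $N_t(q)\le s$ and
\begin{equation}\label{eq:shift}
Q_{t+1,a}(q)-Q_{t,a}(q)=a(u^2-n^2).
\end{equation}
If $\phi_t\in W$, then $\psi=0$ and $u=0$, so $J=-an^2\le0$.

In general, $|\phi_t^\top v-u|\le\|p\|$ and $N_{t+1}(v)\le n+\|p\|$. With $\omega:=\frac{25}{24}\rho+2\|p\|$, admissibility implies
\begin{equation}\label{eq:Gu}
|G+u|\le\omega+\frac{\kappa}{24}|u|+\Big(1-\frac{11\kappa}{12}\Big)n .
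\end{equation}
In particular $|G|\le\omega+2s$, which gives the bound on $|G|$.

The symmetric bilinear form of $Q_{t,a}$, evaluated at $(q,\psi)$, differs from $q^\top\psi=u$ by at most $cN_t(q)N_t(\psi)\le cs$. Since $Q_{t,a}(\psi)\ge0$, expanding the square gives
\[
Q_{t,a}(q-aG\psi)\ge Q_{t,a}(q)-2aGu-2ac|G|s .
\]
Together with \eqref{eq:shift}, this shows that $J\le a(u^2-n^2+2Gu+2c|G|s)$. By \eqref{eq:Gu} and $2|u|n\le s^2$,
\[
2Gu\le-2u^2+2|u||G+u|\le-2u^2+2\omega s+\frac{\kappa}{12}s^2+\Big(1-\frac{11\kappa}{12}\Big)s^2 .
\]
Substituting this and $|G|\le\omega+2s$, we arrive at
\[
J\le a\Big[-\Big(\frac{5\kappa}{6}-4c\Big)s^2+2(1+c)\omega s\Big].
\]
Now \eqref{eq:quot} follows from $c\le\kappa/100\le0.01$.
\end{proof}

We now prove \eqref{eq:drift}. Let $W$ attain the maximum in $V_{t+1,a}(v)$, and use the notation of Lemma~\ref{le:quot} with $\rho=HR$. It suffices to show that $J\le0$, for then
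\[
V_{t+1,a}(v)^2=Q_{t+1,a}(q)+B_W^2\le Q_{t,a}(q-aG\psi)+B_W^2\le V_{t,a}(v-aG\phi_t)^2 .
\]
The lemma settles the case $\phi_t\in W$. Assume that $\phi_t\notin W$, and put $h:=\|\psi\|\in(0,1]$.

\smallskip
\noindent\emph{Comparison with $\{0\}$.} Maximality of $W$ gives $Q_{t+1,a}(v)\le Q_{t+1,a}(q)+B_W^2$. Since $\|v\|^2=\|p\|^2+\|q\|^2$, this reads
\[
\|p\|^2\le B_W^2+c\big(N_{t+1}(v)^2-n^2\big)\le B_W^2+c\big(2s\|p\|+\|p\|^2\big).
\]
For nonnegative numbers, $x^2\le A^2+Cx$ implies $x\le A+C$. Hence
\[
\|p\|\le\frac{B_W}{\sqrt{0.99}}+\frac{2cs}{0.99}\le1.01B_W+0.021\kappa s .
\]
Inserting this and $\rho\le B_W$, from \eqref{eq:Brange}, into \eqref{eq:quot} yields
\begin{equation}\label{eq:Jfinal}
J\le as\,(-0.6\kappa s+8.05B_W).
\end{equation}

\noindent\emph{Comparison with $W':=W+\R\phi_t$.} This subspace belongs to $\mathcal W$, and $q':=\Pi_{W'}^\perp v=q-u\psi/h^2$. With $x:=|u|/h$, we have $\|q\|^2-\|q'\|^2=x^2$ and $N_{t+1}(q')\le n+x$. Maximality of $W$ gives
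\[
B_{W'}^2-B_W^2\le Q_{t+1,a}(q)-Q_{t+1,a}(q')\le x^2+c(x^2+2xn)\le(1+2c)(x^2+n^2)\le\frac{1.02\,s^2}{h^2}.
\]
By \eqref{eq:vol} and \eqref{eq:V}, $hB_{W'}\ge(15/\kappa)B_W$. Multiplying the last display by $\kappa^2h^2\le1$ therefore gives
\[
224B_W^2\le1.02\,\kappa^2s^2,\qquad\text{so that}\qquad\kappa s\ge14B_W .
\]
As $0.6\cdot14>8.05$, inequality \eqref{eq:Jfinal} shows that $J\le0$. \qed

\section{Proof of Theorem~\ref{th:main}}\label{pf:main}

It suffices to bound $M:=\|\theta_T\|$ at the times $T$ for which $\|\theta_T\|=\max_{t\le T}\|\theta_t\|$. Fix such a $T$. Keep the trajectory as it is, and replace $\alpha_t$ by $0$ for all $t\ge T$. This preserves Assumption~\ref{as:step} and the iterates up to time $T$, and makes the run constant afterwards. The modified run is bounded by $M$. So Proposition~\ref{prop:ahead} applies to it, with $\Delta\le R+2M$. Moreover, $\hth_T=\theta_T$ and $\|\hth_t\|\le M+\Delta/100$ for all $t$.

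Write $v_t:=V_{t,\alpha_t}(\hth_t)$. The pair $(\hth_{t+1},G_t)$ is $HR$-admissible at time $t$, and $\hth_{t+1}-\alpha_tG_t\phi_t=\hth_t+\eta_t\phi_t$. Applying \eqref{eq:stepchange}, then \eqref{eq:drift}, and then the Lipschitz property, we get
\begin{align*}
v_{t+1}&\le V_{t+1,\alpha_t}(\hth_{t+1})+(\alpha_t-\alpha_{t+1})H\|\hth_{t+1}\|\\
&\le V_{t,\alpha_t}(\hth_t+\eta_t\phi_t)+(\alpha_t-\alpha_{t+1})H\|\hth_{t+1}\|\\
&\le v_t+|\eta_t|+(\alpha_t-\alpha_{t+1})H(M+\Delta/100).
\end{align*}
Sum over $t<T$, and use \eqref{eq:aheadprops}, \eqref{eq:sandwich}, and $\alpha_0H\le0.01$. This gives
\[
0.99M\le v_T\le\Big(\|\theta_0\|+\frac{\Delta}{100}+\frac{\Gamma R}{2}\Big)+\frac{\Delta}{100}+\frac{1}{100}\Big(M+\frac{\Delta}{100}\Big).
\]
The terms containing $\Delta$ total at most $0.03(R+2M)$. Hence $0.92M\le\|\theta_0\|+(\Gamma/2+0.03)R$. Since $\Gamma\ge30$, this implies $M\le2\|\theta_0\|+\Gamma R$. \qed

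\section{Proof of Theorem~\ref{th:limit}}\label{pf:limit}

By Theorem~\ref{th:main}, all runs in this proof are bounded, and so are their TD errors.

\smallskip
\noindent\emph{Step I: the component orthogonal to $U$.} Unrolling the trace gives $\|\Pi_U^\perp z_t\|\le\beta^{t+1}H+\sum_{k\le t}\beta^{t-k}\one\{\phi_k\notin U\}$. The stepsizes are nonincreasing, and none of the finitely many features outside $U$ is persistent. Hence
\begin{equation}\label{eq:perp}
\sum_t\alpha_t\|\Pi_U^\perp z_t\|\le\alpha_0H^2+H\sum_k\alpha_k\one\{\phi_k\notin U\}<\infty .
\end{equation}
By \eqref{eq:update}, the increments of $\Pi_U^\perp\theta_t$ are absolutely summable, so this sequence converges.

\smallskip
\noindent\emph{Step II: rewards that vanish eventually.} Suppose that $r_t=0$ for $t\ge t_0$. We show that $\theta_t$ converges to a point orthogonal to $U$. Put
\[
s_t:=\big((\phi_t^\top\hth_{t+1})^2+N_{t+1}(\hth_{t+1})^2\big)^{1/2},\qquad Y_t:=Q_{t,\alpha_t}(\hth_t)\ge0.
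\]
For $t\ge t_0$ the pair $(\hth_{t+1},G_t)$ is $0$-admissible. Lemma~\ref{le:quot} with $W=\{0\}$ gives $|G_t|\le2s_t$ and
\[
Q_{t+1,\alpha_t}(\hth_{t+1})\le Q_{t,\alpha_t}(\hth_t+\eta_t\phi_t)-\tfrac34\kappa\alpha_ts_t^2 .
\]
Consequently,
\[
Y_{t+1}\le Y_t-\tfrac34\kappa\alpha_ts_t^2+2|\eta_t|\|\hth_t\|+\eta_t^2+(\alpha_t-\alpha_{t+1})H\|\hth_{t+1}\|^2 .
\]
The last three terms are summable. So $Y_t$ converges and $\sum_t\alpha_ts_t^2<\infty$. Since $0\le\|\hth_{t+1}\|^2-Y_{t+1}\le H\alpha_ts_t^2$, the norm $\|\hth_t\|$ converges. Also $|g_t|\le2\alpha_ts_t+|\eta_t|\to0$, and hence $\hth_t-\theta_t\to0$ by \eqref{eq:aheadprops}.

Let $\bar\theta$ be a limit point of $\{\hth_t\}$, and put $D_t:=\|\hth_t-\bar\theta\|$. Since $\X$ is finite, there is $b>0$ such that every $\phi\in\X$ has either $\phi^\top\bar\theta=0$ or $|\phi^\top\bar\theta|\ge2b$. Suppose that $t\ge t_0$ and $D_{t+1}\le b$. Then either $\phi_t^\top\bar\theta=0$ or $s_t\ge b$. In both cases
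\[
|g_t\phi_t^\top\bar\theta|\le\zeta_t:=\|\bar\theta\|\big(2\alpha_ts_t^2/b+|\eta_t|\big),
\]
and $\sum_t\zeta_t<\infty$. As $\hth_{t+1}-\hth_t=g_t\phi_t$, we have shown for $t\ge t_0$ that
\begin{equation}\label{eq:trap}
D_{t+1}\le b\quad\Longrightarrow\quad D_{t+1}^2-D_t^2\le\|\hth_{t+1}\|^2-\|\hth_t\|^2+2\zeta_t .
\end{equation}
Given $\epsilon\in(0,b/2)$, choose $t_1\ge t_0$ such that $D_{t_1}^2\le\epsilon^2/2$ and, for all $t\ge t_1$,
\[
|g_t|\le b/2,\qquad\|\hth_t\|^2-\|\hth_{t_1}\|^2+2\sum_{k\ge t_1}\zeta_k\le\epsilon^2/2 .
\]
If $D_k\le\epsilon$ for $t_1\le k\le t$, then $D_{k+1}\le b$ for these $k$, and summing \eqref{eq:trap} gives $D_{t+1}\le\epsilon$. By induction, $D_t\le\epsilon$ for all $t\ge t_1$. Thus $\hth_t\to\bar\theta$ and $\theta_t\to\bar\theta$. Finally, $\sum_t\alpha_t(\phi_t^\top\hth_{t+1})^2<\infty$ forces $\phi^\top\bar\theta=0$ for every persistent $\phi$.

\smallskip
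\noindent\emph{Step III: general rewards.} Fix $t_0$. By linearity, $\theta_t=\theta_t'+\theta_t''$, where $\theta'$ is the run from $\theta_0$ with rewards $r_t\one\{t<t_0\}$ and $\theta''$ is the run from $0$ with rewards $r_t\one\{t\ge t_0\}$. Step II gives $\Pi_U\theta_t'\to0$, and Theorem~\ref{th:main} gives $\|\theta_t''\|\le\Gamma\sup_{k\ge t_0}|r_k|$. Letting $t_0\to\infty$ proves \eqref{eq:limit}.

\smallskip
\noindent\emph{Step IV: the case $U\ne\R^d$.} Let all rewards be zero, and let $v$ be a unit vector orthogonal to $U$. By \eqref{eq:perp}, there is $T$ with $\sum_{t\ge T}\alpha_t|v^\top z_t|\le1/8$. Each update multiplies the iterate by $I+\alpha_tz_t(\gamma_{t+1}\phi_{t+1}-\phi_t)^\top$, which is invertible because $2\alpha_tH<1$. So some $\theta_0$ leads to $\theta_T=v$. Theorem~\ref{th:main}, applied from time $T$, gives $\|\theta_t\|\le2$ and hence $|\delta_t|\le4$ for $t\ge T$. It follows that $v^\top\theta_t\ge1-4/8$ for all $t\ge T$, so the limit is nonzero. \qed

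\section{Proofs of Theorem~\ref{th:lower} and Proposition~\ref{prop:needed}}\label{pf:lower}

In this appendix $\gamma_t\equiv\gamma$, so a trajectory is a sequence of pairs $(\phi_t,r_t)$. For $\phi\ne0$, let $P_{\phi,r}$ be the orthogonal projection onto the hyperplane $\{\theta:\phi^\top\theta=r/(1-\gamma)\}$. Repeating one pair for a long time has the effect of this projection, in the following sense.

\begin{lemma}\label{le:dwell}
Let Assumption~\ref{as:step} hold with $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. Let $\mathcal S$ be a nonempty set of pairs $(\phi,r)$ with $0<\|\phi\|\le1$ and $|r|\le R$. Fix $\theta_0$ and a finite prefix of pairs from $\mathcal S$. Let $K_T$ be the set of iterates $\theta_t$, $t\ge T$, produced by all continuations of the prefix in $\mathcal S$, and suppose that $K_0$ is bounded. Then $\Omega:=\bigcap_T\overline{K_T}$ is nonempty and compact, and $P_{\phi,r}\Omega\subseteq\Omega$ for all $(\phi,r)\in\mathcal S$.
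\end{lemma}

\begin{proof}
The set $\Omega$ is a nested intersection of nonempty compact sets. Let $\Delta$ bound the TD errors of all continuations. Take a continuation and a time $T$ beyond the prefix, and replace every pair after time $T$ by $(\phi,r)$. This does not change $\theta_T$. If $\theta^\circ$ lies on the hyperplane of $(\phi,r)$, then from time $T+1$ on, $\theta_t-\theta^\circ$ is a run with zero rewards and the single persistent feature $\phi$. By Theorem~\ref{th:limit}, $\theta_t$ converges to a point of that hyperplane, and this point lies in $\Omega$.

For $t\ge T$, the component of $z_t$ orthogonal to $\phi$ has norm at most $\beta^{t-T}H$. The limit is therefore within $\alpha_TH^2\Delta$ of $P_{\phi,r}\theta_T$. Every point of $\Omega$ is a limit of such iterates $\theta_T$ with $T\to\infty$. The claim follows because $\alpha_T\to0$, $P_{\phi,r}$ is continuous, and $\Omega$ is closed.
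\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Write $\theta=(y_0,x_1,y_1,\ldots,x_m,y_m)$, and define $\X=\{f_0,f_1',f_1,\ldots,f_m',f_m\}$ by
\[
f_0^\top\theta=y_0,\qquad (f_j')^\top\theta=\frac{y_{j-1}+x_j}{2},\qquad f_j^\top\theta=\frac{y_{j-1}+x_j+\sigma y_j}{2}\qquad(1\le j\le m).
\]
These vectors have norm at most $1$, and they form a triangular matrix with determinant $(\sigma/4)^m$. Deleting a vector of norm at most $1$ cannot decrease a volume, so $\nu=(\sigma/4)^m$. Put $L_j:=(2/\sigma)^jR/(1-\gamma)$.

\smallskip
\noindent\emph{Part i).} A fixed point $\theta$ solves $\E[\delta_tz_t]=0$, with the parameter frozen at $\theta$ and the stationary trace $z_t=\sum_{j\ge0}\beta^j\phi_{t-j}$. By stationarity, this equation reads $\E[\phi_t\sum_{j\ge0}\beta^j\delta_{t+j}]=0$. Linear independence gives $\E[\sum_{j\ge0}\beta^j\delta_{t+j}\mid\phi_t=\phi]=0$ for each $\phi\in\X$. Let $M:=\max_{\phi\in\X}|\phi^\top\theta|$. Inequality \eqref{eq:frozen} holds for any frozen vector, and taking its conditional expectation yields $M\le HR+(1-\kappa)M$. Thus $M\le L_0$, and in particular $|y_0|\le L_0$. For $j\ge1$ we have $y_j=2(f_j-f_j')^\top\theta/\sigma$ and $x_j=2(f_j')^\top\theta-y_{j-1}$. Hence $|y_j|\le4L_0/\sigma$ and $|x_j|\le6L_0/\sigma$, which proves i).

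\smallskip
\noindent\emph{Part ii).} Let $\mathcal S$ consist of $(f_0,R)$, $(f_0,-R)$, and the pairs $(f_j',0)$ and $(f_j,0)$ for $1\le j\le m$. Fix any prefix. By Theorem~\ref{th:main}, Lemma~\ref{le:dwell} applies. We prove the following statement by induction on $j$.

\begin{quote}
$(\mathrm C_j)$ For every $\theta\in\Omega$ and $\tau\in\{-1,1\}$, there is a point of $\Omega$ that has $y_j=\tau L_j$ and agrees with $\theta$ in all coordinates $x_i,y_i$ with $i>j$.
\end{quote}

For $(\mathrm C_0)$, apply $P_{f_0,\tau R}$. Now assume $(\mathrm C_{j-1})$. All the operations below stay in $\Omega$ and preserve the coordinates with index larger than $j$.

First, use $(\mathrm C_{j-1})$ to set $y_{j-1}=\tau L_{j-1}$, and apply $P_{f_j',0}$. This preserves $y_j$ and maps $x_j$ to $(x_j-\tau L_{j-1})/2$. Repeating these two operations and passing to a limit point in the compact set $\Omega$, we can set $x_j=-\tau L_{j-1}$ while preserving $y_j$.

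Second, after doing so, use $(\mathrm C_{j-1})$ to set $y_{j-1}=-\tau L_{j-1}$, and apply $P_{f_j,0}$. The combined effect on $y_j$ is
\[
y_j\ \longmapsto\ y_j-\frac{\sigma(\sigma y_j-2\tau L_{j-1})}{2+\sigma^2}.
\]
This is an affine contraction with fixed point $2\tau L_{j-1}/\sigma=\tau L_j$. Repeating the whole procedure and passing to a limit point proves $(\mathrm C_j)$.

By $(\mathrm C_m)$, the set $\Omega$ contains a point of norm at least $L_m$. Hence, for each integer $i\ge1$, every prefix has a strictly longer extension whose last iterate has norm at least $L_m-1/i$. Extending successively for $i=1,2,\ldots$ produces a trajectory that satisfies \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
For i), take $\alpha_t=\bar\alpha/(t+1)$, $R>0$, and $\mathcal S=\{(\phi,R):\phi\in\R^2,\ \|\phi\|=1\}$. Suppose that $K_0$ is bounded for some prefix. Let $\theta$ have maximal norm in $\Omega$, and let $\phi$ be a unit vector orthogonal to $\theta$. By Lemma~\ref{le:dwell}, $P_{\phi,R}\theta\in\Omega$. Its squared norm is $\|\theta\|^2+R^2/(1-\gamma)^2$, a contradiction. So every prefix has extensions with arbitrarily large iterates, and successive extensions give an unbounded run.

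For ii), we adapt the two-state off-policy example of \cite{tvr}. Take $d=1$, $\lambda=0$, $\gamma\in(1/2,1)$, zero rewards, and $\theta_0\ne0$. For even $t$, let $\phi_t=1/2$ and $\alpha_t=\bar\alpha/(t+1)$. For odd $t$, let $\phi_t=1$ and $\alpha_t=\bar\alpha/(t+1)^2$. The even steps multiply $\theta_t$ by $1+\alpha_t(2\gamma-1)/4$, and the product of these factors diverges. The odd steps multiply it by $1-\alpha_t(1-\gamma/2)$, and the product of these factors has a positive limit. Hence $|\theta_t|\to\infty$.
\end{proof}

\section{Proof of Lemma~\ref{le:perturb}}\label{pf:perturb}

Let $\xi_t:=\sum_{k<t}(\alpha_kw_k+w_k')$. On each realization, $\theta_t-\xi_t$ is a run of \eqref{eq:td} with rewards $r_t+(\gamma_{t+1}\phi_{t+1}-\phi_t)^\top\xi_t$. Fix $T$, and set these rewards to zero for $t\ge T$, which does not affect the iterates up to time $T$. Theorem~\ref{th:main} gives
\begin{equation}\label{eq:pert}
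\max_{t\le T}\|\theta_t\|\le2\|\theta_0\|+\Gamma R+(2\Gamma+1)\max_{t\le T}\|\xi_t\|.
\end{equation}
Each $\theta_t$ is bounded by a deterministic constant depending on $t$, so $M_T:=1+\E[\max_{t\le T}\|\theta_t\|^2]$ is finite. Apply Doob's inequality to the martingale part of $\xi_t$ and the Cauchy--Schwarz inequality to the rest. With $A:=\sum_t\alpha_t^2$, this yields
\[
\E\Big[\max_{t\le T}\|\xi_t\|^2\Big]\le(8+2A)C^2\sum_{t<T}\alpha_t^2\,\E\big[(1+\|\theta_t\|)^2\big]\le(16+4A)C^2\sum_{t<T}\alpha_t^2M_t .
\]
Together with \eqref{eq:pert}, we obtain $M_T\le C'(1+\sum_{t<T}\alpha_t^2M_t)$ for a constant $C'$ that does not depend on $T$. The discrete Gr\"onwall inequality gives $M_T\le C'e^{C'A}$, and monotone convergence completes the proof. \qed

\end{document}
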